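# Tie-Breaking in LP Rounding for Random Maximum Coverage: A Transition at Tail Exponent 1/π

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a biregular graph, the linear-programming (LP) relaxation of the maximum coverage problem has many optimal solutions, and randomized rounding depends on which one is returned. We consider random $(L,R)$-biregular graphs at low density, with ties broken by an infinitesimal i.i.d. perturbation of the objective. We study the density up to which rounding asymptotically attains the LP value. For Pareto perturbations with tail exponent $\alpha$, this threshold changes its order of magnitude at $\alpha=1/\pi$. Put $D=(L-1)(R-1)$. For $\alpha>1/\pi$ the threshold is $O(1/D)$. For $\alpha<1/\pi$, $L\to\infty$ and $\ln R=o(L)$, it is at least $(1-o(1))\ln D/D$, which is asymptotically the threshold of the greedy algorithm. The upper bound rests on a general theorem, which deduces a fractional part of linear size from instability of the replica-symmetric solutions. We also find the exact threshold for exponential perturbations when $L\ge5$, and show that random lexicographic tie-breaking beats the greedy algorithm for all $L\ge3$, $R\ge2$.

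## I. INTRODUCTION

On random instances, an approximation algorithm often finds nearly optimal solutions up to a critical density and then ceases to do so. Takabe, Maehara and Hukushima [1] compared such thresholds for the maximum coverage problem (max-COV) with sets of size $L$ and elements of degree $R$. They derived a threshold for belief propagation (BP) by the replica-symmetric (RS) cavity method, and the threshold

$$\rho^{\rm g}=\frac1R\left[1-D^{-R/(D-1)}\right],\qquad D=(L-1)(R-1),\tag{1}$$

for the greedy algorithm. The underlying greedy packing process is analyzed rigorously in [2], and greedy coverage on a related ensemble in [3]. For randomized rounding of the LP relaxation, [1] gives a simulation. At $(L,R)=(9,3)$ one solver produced a threshold below $0.1$, against $\rho^{\rm g}=0.1418\ldots$, and the authors remarked that this number may depend on the solver.

We ask how the threshold depends on the rule by which a solver breaks ties. We use the two classical remedies for degeneracy, perturbation and lexicographic ordering.

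A perturbation turns the question into one about randomly weighted set packing. The closest earlier results concern $R=2$, the independent set problem. Gamarnik, Nowicki and Swirszcz [4] determined when its tree recursion forgets the boundary condition for exponential weights. Sanghavi and Shah [5] deduced asymptotic tightness of the LP from convergence of BP. Gamarnik, Goldberg and Weber [6] obtained correlation decay at any bounded degree for a widely spread mixture of exponentials chosen according to that degree. For the LP, these are sufficient conditions. In the other direction, Takabe and Hukushima [7] gave replica and numerical evidence that the LP for hitting sets fails where replica symmetry breaks. They noted that their analysis is obstructed on hypergraphs, where the LP is not half-integral.

We prove a statement of the latter kind for weighted packing, for all $R\ge2$ and without moment assumptions on the weights (Theorem 2). It yields one half of our main result, Theorem 3, which concerns Pareto perturbations at large $L$ with $\ln R=o(L)$. Rounding asymptotically reaches the greedy threshold if the tail exponent is below $1/\pi$. It falls short by at least a constant multiple of the factor $\ln D$ if the exponent is above $1/\pi$. The constant comes from Hilbert's inequality.

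Section II defines the problem and the tie-breaking rules. Section III shows that convergence of BP implies integrality, and Sec. IV shows that integrality requires a stable RS solution. Section V locates the critical exponent. Section VI treats the exponential and lexicographic rules at fixed degrees. Section VII summarizes the results and lists what remains open.

## II. MAX-COV AND LP RELAXATION WITH TIE-BREAKING

### A. Maximum coverage problem

Fix $L\ge3$ and $R\ge2$, and put $n=L-1$. The graph $G$ joins $N$ sets of degree $L$ to $LN/R$ elements of degree $R$, and is drawn from the configuration model. Its multiple edges, $O(1)$ in expectation, are counted with multiplicity. We write $\partial a$ for the sets containing an element $a$, and $\partial i$ for the elements of a set $i$. Two sets are *neighbors* if they share an element. The limit $N\to\infty$ is always taken first, and "w.h.p." refers to it. We use freely that the empirical distribution of bounded neighborhoods in $G$, with i.i.d. marks, converges to that of the biregular tree $\mathbb T$.

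Let $K=\lfloor\rho N\rfloor$ with $0<\rho<1/R$, and write $|x|=\sum_ix_i$. The LP relaxation maximizes $\sum_a\min(1,\sum_{i\in\partial a}x_i)$ over $x\in[0,1]^N$ with $|x|\le K$. The objective is at most $LK$, and the constant vector $K/N$ attains this value. The optimal solutions therefore form the polytope

$$\{x\in\mathcal P:|x|=K\},\qquad \mathcal P=\Big\{x\ge0:\sum_{i\in\partial a}x_i\le1\text{ for all }a\Big\}.\tag2$$

Integral points of $\mathcal P$ are called *packings*.

### B. Tie-breaking and rounding

An *i.i.d. rule* draws independent weights $w_i$ and returns the maximizer of $w\cdot x$ over (2). This is the effect of adding $\varepsilon\,w\cdot x$ to the objective at fixed $|x|=K$ and letting $\varepsilon\downarrow0$. Throughout, the density of $w_i$ is assumed bounded, continuous and positive on an open interval $I$, and zero outside $I$.

The *lexicographic rule* orders the sets at random. It maximizes the first coordinate over (2), then the second, and so on.

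Randomized rounding [8] selects each set independently with probability $x_i$ and discards any surplus over $K$. It *succeeds at $\rho$* if the expected number of covered elements is $LK-o(N)$. Its threshold is

$$\rho^{\rm r}=\sup\{\rho_0\le1/R:\text{ rounding succeeds at every }\rho<\rho_0\}.$$

We measure fractionality by $\Delta(x)=\sum_ix_i(1-x_i)$.

Let LP$(\lambda)$ be the problem of maximizing $\sum_i(w_i-\lambda)x_i$ over $\mathcal P$. For fixed $\lambda$ its optimum $x^\lambda$ is almost surely unique. By duality, the output of an i.i.d. rule is optimal for LP$(\lambda_N)$ with a random multiplier $\lambda_N$. Being a vertex of (2), this output is rational.

**Lemma 1.** *(i) Rounding succeeds if the returned solution satisfies $\mathbb E\Delta=o(N)$. For an i.i.d. rule the converse also holds.*

*(ii) Let $\lambda_1<\lambda_2$ lie in $I$. For some $\eta>0$, w.h.p. $|x^{\lambda_1}|-|x^{\lambda_2}|\ge\eta N$. If $|x^{\lambda_2}|<K<|x^{\lambda_1}|$, then $\lambda_N\in[\lambda_1,\lambda_2]$.*

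*Proof.* (i) Up to $O(\sqrt N)$, the expected loss is the sum over $a$ of
$$\sum_{i\in\partial a}x_i-1+\prod_{i\in\partial a}(1-x_i).$$
This term is at most $\sum_{i<j}x_ix_j\le\sum_ix_i(1-x_i)$, with sums over $\partial a$. It is at least $x_ix_j$ for any two sets in $\partial a$.

For an i.i.d. rule, a fractional set $i$ with $w_i\ne\lambda_N$ lies in a tight constraint. There it has a neighbor with $x_j\ge(1-x_i)/R$. At most one set has $w_i=\lambda_N$, so the sum is at least $(\Delta-1)/R^2$.

(ii) Adding the two optimality inequalities shows that $|x|$ is nonincreasing in the multiplier, for any choice of optima. This gives the last claim. Next, a positive fraction of the sets have weight in $(\lambda_1,\lambda_2)$ while all their neighbors have weight below $\lambda_1$. These sets take the value $1$ in $x^{\lambda_1}$ and $0$ in $x^{\lambda_2}$. Apply monotonicity to the remaining sets. ∎

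## III. BP EQUATIONS AND INTEGRALITY

Fix $\lambda\in I$. Put $u_i=w_i-\lambda$, let $f$ be its density, and let $z=\mathbb P(u_i>0)\in(0,1)$. A set with $u_i<0$ is *inactive* and is never used.

Removing an edge $(i,a)$ of $\mathbb T$ leaves a *branch* rooted at $i$, in which every set has $D$ children. Dynamic programming for the maximum-weight packing gives the zero-temperature BP equations

$$X_i=\Big(u_i-\sum_{a'\in\partial i\setminus a}Y_{a'}\Big)^+,\qquad Y_{a'}=\max_{j\in\partial a'\setminus i}X_j.\tag3$$

Here $X_i$ is the gain in the branch from permitting the use of $i$.

An *RS solution* is a law of $X$ that is reproduced by (3) when the inputs are independent. Write $p=\mathbb P(X>0)$, and let $S_k$ be a sum of $k$ independent copies of $Y$. By symmetry among the $R$ sets at an element, the density of selected sets is

$$\sigma=\mathbb P(u>S_L)=\mathbb P(X>Y)=\frac{1-(1-p)^R}{R}.\tag4$$

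Let $X^{(k)}$ be the $k$th iterate of (3) from $X^{(0)}=0$. The recursion reverses order. Hence the even iterates increase to a limit $X^-$, and the odd ones decrease to a limit $X^+\ge X^-$. Equation (3) interchanges $X^-$ and $X^+$, and every RS solution lies stochastically between them. We say that *BP converges at $\lambda$* if $X^-=X^+$. In that case (4) defines a number $\sigma(\lambda)$.

The next lemma follows the idea of [5], and uses graph covers as in [9].

**Lemma 2.** *Suppose BP converges at $\lambda$, and let $\epsilon>0$. For some $\delta>0$, w.h.p. every rational optimum $x$ of every LP$(\lambda')$ with $|\lambda'-\lambda|\le\delta$ has at most $\epsilon N$ fractional coordinates and satisfies $\big||x|-\sigma(\lambda)N\big|\le\epsilon N$.*

*Proof.* Write $x_i=k_i/q$. Take $q$ copies of each vertex and select $k_i$ copies of $i$. Since $\sum_{i\in\partial a}k_i\le q$, the edges can be lifted so that the selected copies form a packing. This packing has maximum weight, because every packing of the lift projects into $\mathcal P$.

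Suppose the neighborhood of $i$ is a tree to depth $k+1$, depth being counted in sets. Fix the packing beyond depth $k$ from a copy of $i$. Each set at depth $k$ is then blocked or free, so (3) starts there from $X^{(0)}$ or $X^{(1)}$. Thus $\sum_{a\in\partial i}Y_a$ lies between the values computed from $X^{(k-1)}$ and $X^{(k)}$. If $u_i$ is above this interval, all copies of $i$ are selected. If it is below, none are.

The length of the interval tends to zero as $k\to\infty$, and $u_i$ has a density and is independent of it. For large $k$, therefore, all but $\epsilon N/2$ sets have $u_i$ at some fixed positive distance from their interval. The endpoints are Lipschitz in $\lambda$, with a constant depending only on $k,L,R$. So these decisions persist for $\lambda'$ near $\lambda$. The fraction of sets decided to be $1$ tends to (4). ∎

**Theorem 1.** *Let $\lambda_0\in I$. If BP converges at every $\lambda\ge\lambda_0$ in $I$, then $\rho^{\rm r}\ge\sigma(\lambda_0)$.*

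*Proof.* Lemma 2 shows that $\sigma$ is continuous on this range. Also $\sigma\le z\to0$ as $\lambda\to\sup I$. Any $\rho<\sigma(\lambda_0)$ thus equals $\sigma(\lambda)$ for some $\lambda>\lambda_0$, and then $|x^\lambda|=K+o(N)$ w.h.p. Lemma 1(ii) gives $\lambda_N\to\lambda$ in probability. Lemmas 2 and 1(i) finish the proof. ∎

## IV. REPLICA SYMMETRY AS A NECESSARY CONDITION

Given an RS solution, define for $x>0$

$$f_k(x)=\mathbb E f(x+S_k),\qquad m(x)=(R-1)\,\mathbb P(X<x)^{R-2}.$$

On $(0,\infty)$ the densities of $X$ and $Y$ are $f_n$ and $mf_n$. Let $\kappa\in[0,\infty]$ be the operator norm on $L^2(0,\infty)$ of the kernel

$$n\sqrt{m(x)}\;f_{n-1}(x+y)\,\sqrt{m(y)}.\tag5$$

This kernel describes the propagation of small perturbations through (3). We call the solution *unstable* if $\kappa>1$.

**Theorem 2.** *Let $\lambda_1<\lambda_2$ lie in $I$, and suppose that every RS solution at every $\lambda\in[\lambda_1,\lambda_2]$ is unstable. Then for some $c>0$, w.h.p. every optimum of every LP$(\lambda)$ with $\lambda\in[\lambda_1,\lambda_2]$ has $\Delta\ge cN$. If in addition $|x^{\lambda_1}|\le\rho_1N$ w.h.p., then $\rho^{\rm r}\le\rho_1$.*

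The second claim follows from the first. Take a sufficiently fine finite grid of densities in $(0,\min(\rho_1,1/R))$. By Lemma 1(ii), w.h.p. some grid point has its multiplier in $[\lambda_1,\lambda_2]$. By Lemma 1(i), rounding cannot succeed at all grid points.

Suppose now that the first claim fails. Along a subsequence there is then, with probability at least $1/N$, an optimum $\tilde x$ with $\Delta(\tilde x)=o(N)$ and multiplier in $[\lambda_1,\lambda_2]$. Cut this interval into $N$ equal parts and pass to a further subsequence. We obtain a fixed $\lambda$, and events $\Omega_N$ of probability at least $N^{-2}$ on which such an $\tilde x$ exists with multiplier $\lambda+o(1)$. We shall construct an RS solution at $\lambda$ with $\kappa\le1$. Further subsequences are taken without mention.

### A. Maximality of the averaged optimum

Let $x$ be the maximum-weight *packing* for $u=w-\lambda$, which is almost surely unique. Pull $(u,x)$ back to $\mathbb T$ by a uniformly random covering map, and take a limit in law. The limit is invariant under the type-preserving automorphisms of $\mathbb T$, and its weights are i.i.d. Put $\bar x=\mathbb E[x\mid u]$. This is a fractional packing of $\mathbb T$.

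**Lemma 3.** *Almost surely, every set with $u_i>0$ contains an element $a$ with $\sum_{j\in\partial a}\bar x_j=1$.*

*Proof.* The weights may have infinite mean, so we first isolate the large ones. Choose $W_0>\lambda_2$ with $D\,\mathbb P(w>W_0)<1$. The sets with $w_i>W_0$ then form finite clusters in $\mathbb T$.

For $W>W_0$, let $F$ be the union of the clusters that have more than $W$ members or contain a weight above $W$. Let $\partial F$ consist of the other sets that have a neighbor in $F$; their weights are at most $W_0$. Call the remaining sets *ordinary*. In $G$ define

$$\langle y\rangle=\frac1N\sum_{i\text{ ordinary}}u_i^+y_i,\qquad e=(W_0-\lambda_1)\frac{|\partial F|}{N}.$$

Then $e_W=\lim_N\mathbb Ee$ tends to zero as $W\to\infty$. Let $A$ and $B$ be the maxima of $\langle\cdot\rangle$ over $\mathcal P$ and over packings, respectively.

One may keep a solution on $F$, set it to zero on $\partial F$, and replace it by any other solution on the ordinary sets. Optimality therefore gives $\langle x\rangle\ge B-e$, and $\langle\tilde x\rangle\ge A-e-o(1)$ on $\Omega_N$. The packing $\mathbf 1\{\tilde x_i>1/2\}$ is within $2\Delta(\tilde x)$ of $\tilde x$ in $\ell^1$. Hence $A-B\le e+o(1)$ on $\Omega_N$.

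Being ordinary is a property of a bounded neighborhood. Switching two edges or changing one weight thus changes $A$, $B$ and $e$ by $O(1/N)$, and Azuma's inequality concentrates them exponentially. Since $\mathbb P(\Omega_N)\ge N^{-2}$, we obtain

$$\limsup_N\mathbb E\big(A-\langle x\rangle\big)\le2e_W.\tag6$$

On $\mathbb T$, put
$$s_i=\mathbf 1\{u_i>0\}\min_{a\in\partial i}\Big(1-\sum_{j\in\partial a}\bar x_j\Big).$$
Then $\bar x+s/R$ is a fractional packing and an equivariant function of $u$. Approximate its root coordinate in $L^1$ by its conditional expectation given the weights in a large ball. Evaluate this function on $G$, and reduce coordinates to remove violations of the constraints. The expected reduction per set tends to zero with the radius.

With $o$ the root, it follows that
$$\liminf_N\mathbb EA\ge\mathbb E[u_o^+(\bar x_o+s_o/R);\ o\text{ ordinary}].$$
Also $\mathbb E\langle x\rangle\to\mathbb E[u_o^+\bar x_o;\ o\text{ ordinary}]$. By (6), $\mathbb E[u_o^+s_o;\ o\text{ ordinary}]\le2Re_W$. Letting $W\to\infty$ gives $s_o=0$. ∎

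### B. Cavities

Call an edge $(j,a)$ *pendant* if all sets in $\partial a\setminus j$ are inactive. Sample pendant edges $(j_l,a_l)$ of $G$ independently and uniformly. Let $T_l$ be the weighted branch at $j_l$, and put $\chi_l=x_{j_l}$.

Take a limit in law of $(T_l,\chi_l)_{l\ge1}$. It is exchangeable, and the $T_l$ are independent branches with i.i.d. weights. In de Finetti's representation, the directing measure therefore has a deterministic $T$-marginal. Consequently, any group of pairs $(T_l,\chi_l)$ is independent of the other branches. Define

$$\xi(T_1)=\mathbb E[\chi_1\mid T_1].$$

Let $\Lambda$ be a finite connected family of sets in $\mathbb T$. Denote its outer neighbors by $j_1,\dots,j_k$, and their branches pointing away from $\Lambda$ by $T_1,\dots,T_k$. Map $\Lambda$ into $G$ by the random covering. Let $x^\circ$ be the optimal packing of the *reduced problem*, in which the sets of $\Lambda$ and the constraints at their elements are deleted.

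**Lemma 4.** *$(T_l,x^\circ_{j_l})_{l\le k}$ converges in law to $(T_l,\chi_l)_{l\le k}$.*

*Proof.* Mark $k$ independent uniform edges $(j'_l,a'_l)$, and condition on the event that all sets at all the $a'_l$ are inactive. Given $(G,u,\Lambda)$, the probability of this event converges to a positive constant. The conditioning thus changes the law of $(G,u,\Lambda)$ by $o(1)$ in total variation.

Let $a_l$ be the element joining $j_l$ to $\Lambda$. Replace the edges $(j_l,a_l),(j'_l,a'_l)$ by $(j_l,a'_l),(j'_l,a_l)$, keeping the marks at the $a'_l$. Outside an event of probability $o(1)$, this is a measure-preserving involution of the marked configuration model.

It maps the conditioning event to the event that the marked edges are pendant and all outer neighbors of $\Lambda$ are inactive. By the law of large numbers again, the new weighted graph with its marks is within $o(1)$ of $(G,u)$ with $k$ uniform pendant edges.

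In the new graph the constraints at the $a'_l$ are void, and $\Lambda$ is cut off by inactive sets. Its optimum outside $\Lambda$ is therefore $x^\circ$. The branches are w.h.p. unchanged to any fixed depth. ∎

### C. Construction of an RS solution

Following Aldous and Bandyopadhyay [10], an RS solution is *endogenous* if it is the law of a measurable function $X(T)$ of the weighted branch that satisfies (3) almost surely.

**Lemma 5.** *There is an endogenous RS solution at $\lambda$.*

*Proof. Step 1: $\xi$ takes only the values $0$ and $1$.* We join two cavities by a path of very light sets, once with each parity.

First take $\Lambda=\{i\}$, with $j_1$ and $j_2$ meeting $i$ in different elements. Let $\mathcal E$ be the event that $0<u_i<\epsilon$ and $j_3,\dots,j_k$ are inactive. It has positive probability. On $\mathcal E$, optimality and Lemma 3 give

$$x_i=(1-x_{j_1})(1-x_{j_2}),\qquad \bar x_i=\min(1-\bar x_{j_1},1-\bar x_{j_2}).\tag7$$

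Next take $\Lambda=\{i,i'\}$, where $j_1,i,i',j_2$ is a path through three distinct elements. Now let $\mathcal E$ require $0<u_i<u_{i'}<\epsilon$ and inactivity of the other outer neighbors. On $\mathcal E$ we have $x_{i'}=1-x_{j_2}$, and so

$$x_i=(1-x_{j_1})\,x_{j_2},\qquad \bar x_i=\min(1-\bar x_{j_1},\bar x_{j_2}).\tag8$$

In both cases $x^\circ$ is feasible for the full problem on $\mathcal E$. Hence the restriction of $x$ is within $2\epsilon$ of optimal for the reduced problem. If $x_{j_1}\ne x^\circ_{j_1}$, the best reduced values with and without $j_1$ differ by at most $2\epsilon$. Their difference is $u_{j_1}$ minus a quantity independent of $u_{j_1}$. Given $\mathcal E$, this has probability at most $4\epsilon\|f\|_\infty$. The same holds for $j_2$.

Pass to a joint limit of $(u,x,x^\circ)$. The reduced problem does not involve the weights of $\Lambda$. Lemma 4 and the independence noted before it give $\mathbb E[x^\circ_{j_l}\mid u]=\xi(T_l)=:\xi_l$. They also show that conditioning on $\mathcal E$ preserves the law of $(T_l,x^\circ_{j_l})_{l=1,2}$.

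Now $\mathbb E[x_i\mid\mathcal E]=\mathbb E[\bar x_i\mid\mathcal E]$. Letting $\epsilon\to0$ in (7) and (8) yields

$$\mathbb E(1-\chi_1)(1-\chi_2)=\mathbb E\min(1-\xi_1,1-\xi_2),\qquad \mathbb E(1-\chi_1)\chi_2=\mathbb E\min(1-\xi_1,\xi_2).$$

Add these identities and subtract $\mathbb E(1-\chi_1)=\mathbb E(1-\xi_1)$. The result is

$$\mathbb E\min(\xi_1,1-\xi_1,\xi_2,1-\xi_2)=0.$$

Since $\xi_1$ and $\xi_2$ are i.i.d., $\xi\in\{0,1\}$ almost surely. Thus $\chi_l=\xi(T_l)$.

*Step 2: the recursion.* Write a branch as $T=(u,T')$, where $u$ is its root weight, and define
$$X(T)=\int_0^{u^+}\xi(t,T')\,dt.$$

Take $\Lambda=\{o\}$. Let $\Phi(v)$ be the reduced optimal value when each $u_{j_l}$ is replaced by $v_l$, minus the same value at $v=0$. The function $\Phi$ is convex and 1-Lipschitz in each coordinate, so it can be included in the joint limit.

In that limit, $(\Phi,T'_1,\dots,T'_k)$ is independent of $(u_{j_l})_l$. Moreover $(x^\circ_{j_l})_l=(\xi(T_l))_l$ is a subgradient of $\Phi$ at $(u_{j_l})_l$. By Fubini's theorem, $\partial_l\Phi(v)=\xi(v_l,T'_l)$ for almost every $v\in(I-\lambda)^k$. Hence on this box

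$$\Phi(v)=\sum_lX(v_l,T_l').$$

For the optimal value, giving a set weight zero is the same as forbidding it. Up to a common constant, the best packing containing $o$ therefore has value $u_o$. The best packing avoiding $o$ permits one $j_l$ at each element of $o$. Its value is $\sum_{a\in\partial o}Y_a$, where $Y_a=\max_{j_l\in\partial a}X(T_l)$. Ties have probability zero, so in the limit

$$x_o=\mathbf 1\Big\{u_o>\sum_{a\in\partial o}Y_a\Big\}.$$

Finally, condition on a given edge $(o,a)$ being pendant. Then $Y_a=0$ and $x_o=\xi(T)$, where $T$ is the branch at $o$. Thus $\xi(T)=\mathbf 1\{u_o>\sum_{a'\ne a}Y_{a'}\}$ almost surely. Integrating over the root weight gives (3). ∎

### D. Stability

The next lemma completes the proof of Theorem 2. It uses the standard device of weighting a branching process by an additive martingale [11].

**Lemma 6.** *An endogenous RS solution has $\kappa\le1$.*

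*Proof.* Suppose $\kappa>1$. Choose a compact interval $C\subset(0,\sup I-\lambda)$ and a small $t>0$ as follows. The kernel (5), restricted to $C$ and with $m(y)$ replaced by $m(y-t)$, should have norm $\kappa'>1$. Also $f_n$ should be bounded below within distance $t$ of $C$, which is possible because $f_n\ge(1-z)^Df$. The restricted kernel is bounded and nonnegative, so there is a bounded nonzero $\psi\ge0$ with

$$n\int_Cf_{n-1}(x+y)\,m(y-t)\,\psi(y)\,dy=\kappa'\psi(x),\qquad x\in C.\tag9$$

For $\nu\in\{0,1\}$ and a set $v$ at depth $k$ in the branch, put $X^\nu_v=X_v-\nu(-1)^kt$. Call $v$ *$\nu$-admissible* if every set $v'$ on the path from the root $o$ to $v$ satisfies two conditions:

- $X^\nu_{v'}\in C$;
- if $v'\ne o$, the other $R-2$ children at the element above $v'$ have values less than $X^\nu_{v'}-t$.

Each nonroot set on such a path attains the maximum in (3). Define

$$Z^\nu_k=(\kappa')^{-k}\sum_{\substack{v\text{ at depth }k\\ \nu\text{-admissible}}}\frac{\psi(X^\nu_v)}{f_n(X_v)}.$$

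Given the values of $X$ down to depth $k$, the branches rooted at depth $k$ are independent, each conditioned on its own root value. The shifts of a parent and a child cancel in the argument of $f_{n-1}$. By (9), each $Z^\nu_k$ is therefore a martingale with mean $\int_C\psi>0$.

Its increments are sums of conditionally independent centered terms. As $\psi/f_n$ is bounded, $\mathbb E(Z^\nu_{k+1}-Z^\nu_k)^2=O((\kappa')^{-k})$. Both martingales are thus bounded in $L^2$.

Let $k$ be even, and let $U$ denote the weights above depth $k$. The values at depth $k$ are i.i.d. and independent of $U$. Add $t$ to one such value $X_v$, keeping $U$ and the others fixed. This maps the configurations in which $v$ is $0$-admissible bijectively onto those in which it is $1$-admissible, and it adds $t$ to $X_o$. The factor $1/f_n(X_v)$ turns the law of $X_v$ into Lebesgue measure. Summing over $v$, we get for every function $\hat X(U)$

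$$\mathbb E\big[Z^0_k;\ |X_o-\hat X|<t/2\big]=\mathbb E\big[Z^1_k;\ |X_o-t-\hat X|<t/2\big].$$

By endogeny we can choose $\hat X\to X_o$ in probability as $k\to\infty$. The left side then tends to $\int_C\psi$ and the right side to zero, a contradiction. ∎

## V. ANALYSIS OF POWER-LAW TIE-BREAKING

We now take $\mathbb P(w>t)=t^{-\alpha}$ for $t\ge1$. Informally, $X$ then has density close to $\alpha/(Dx)$ over many scales. This makes (5) close to $\alpha/(x+y)$, a kernel of norm $\pi\alpha$.

**Theorem 3.** *Consider the i.i.d. rule with Pareto weights of exponent $\alpha$.*

*(a) If $\alpha>1/\pi$, there is $C_\alpha$ such that $\rho^{\rm r}\le C_\alpha/D$ for all $L\ge3$ and $R\ge2$.*

*(b) If $0<\alpha<1/\pi$, there is $c_\alpha>0$ such that, whenever $\ln D\le c_\alpha L$,*

$$\rho^{\rm r}\ge\frac1R\left[1-(D/3)^{-R/D}\right].$$

*In particular, in case (b), $\rho^{\rm r}\ge(1-o(1))\rho^{\rm g}\sim\ln D/D$ as $L\to\infty$ with $\ln R=o(L)$.*

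Let $\lambda>1$. Dividing $u$ by $\lambda$ affects neither $\kappa$ nor the convergence of BP. After this rescaling, $\mathbb P(u>x)=z(1+x)^{-\alpha}$ for $x\ge0$, with $z=\lambda^{-\alpha}$. This tail is a mixture of exponentials, so every RS solution satisfies

$$D\,\mathbb P(X>x)=\int_0^\infty e^{-sx}g(s)\frac{ds}s,\qquad g(s)=\frac{Dz}{\Gamma(\alpha)}\,s^\alpha e^{-s}\varphi(s)^n,\tag{10}$$

where $\varphi(s)=\mathbb Ee^{-sY}$. In particular, $Df_n(x)=\int_0^\infty e^{-sx}g(s)\,ds$.

### A. Instability above 1/π

*Proof of Theorem 3(a).* We fix a large constant $\gamma$, and then take $L$ large in terms of $\gamma$. Bounded $L$ needs no proof, since $\rho^{\rm r}\le1/R\le n/D$.

Consider any RS solution with $\gamma\le Dz\le2\gamma$. From $z\ge p\ge z(1-p)^D$ we get $Dp\,e^{Dp}\ge\gamma/2$. Hence

$$\int_0^\infty g(s)\frac{ds}s=Dp\ge(1-o(1))\ln\gamma,$$

where $o(1)$ refers to $\gamma\to\infty$. Since $\varphi\le1$, the part of this integral outside $J=[\gamma^{-1/\alpha},2\ln\gamma]$ is $O(1)$.

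Let $\psi(x)=x^{-1/2}$ on $[(\ln\gamma)^{-2},\gamma^{1/\alpha}\ln\gamma]$, and $\psi=0$ elsewhere. Then $\|\psi\|_2^2=(1/\alpha+o(1))\ln\gamma$. Its Laplace transform is $(1-o(1))\sqrt{\pi/s}$, uniformly on $J$. Therefore

$$\iint Df_n(x+y)\psi(x)\psi(y)\,dx\,dy=\int_0^\infty g(s)\Big(\int e^{-sx}\psi(x)\,dx\Big)^2ds\ge(\pi-o(1))\ln\gamma.$$

The density $f$ decreases on $(0,\infty)$, so $f_{n-1}\ge f_n$. Also $m\ge(R-1)(1-2\gamma/n)$. It follows that

$$\kappa\ge(1-2\gamma/n)(\pi\alpha-o(1))>1.$$

Apply Theorem 2 to the corresponding interval of multipliers. Inactive sets are never used, so we may take $\rho_1=3\gamma/D$. ∎

### B. Convergence of BP below 1/π

Fix $\beta$ with $\alpha<\beta<\min(1.1\alpha,1/\pi)$. Suppose an RS solution has $g\le\beta$. Use this bound on $[D^{-1/\alpha},D]$ and $\varphi\le1$ elsewhere. Then (10) gives $Dp\le C\ln D$, with $C$ depending only on $\alpha$. With $\eta=C\ln D/n$, we obtain

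$$1-\eta\le\varphi\le1,\qquad 1-\eta\le\frac m{R-1}\le1.\tag{11}$$

The condition $\ln D\le c_\alpha L$ makes both $\eta$ and $1/n$ small. We choose $c_\alpha$ so that $\eta<1$ and

$$\alpha+\eta\beta+\frac{\beta^2}{n(1-\eta)^2}\le\beta,\qquad \theta:=\frac{\pi\beta}{1-\eta}\cdot\frac n{n-1}<1.\tag{12}$$

**Lemma 7.** *If an RS solution has $g\le\beta$, then $\max g<\beta$.*

*Proof.* The maximum is attained, since $g$ vanishes at $0$ and $\infty$. Suppose $g(s_0)=\beta$, and put $V=\ln(\beta/g)\ge0$. Then $V(s_0)=V'(s_0)=0$, and by (10)

$$V''(s)=\frac\alpha{s^2}-n\frac{\mathbb E[Y^2e^{-sY}]}{\varphi(s)}+n\left(\frac{\mathbb E[Ye^{-sY}]}{\varphi(s)}\right)^2.$$

The density of $Y$ is $mf_n$, and $Df_n(y)\le\beta/y$. Together with (11), this gives

$$n\,\mathbb E[Ye^{-sY}]\le\frac\beta s,\qquad n\,\mathbb E[Y^2e^{-sY}]\ge2\int_0^\infty\frac{g(t)\,dt}{(s+t)^3}-\frac{\eta\beta}{s^2}.$$

Now use (12), the identity $s^{-2}=2\int_0^\infty(s+t)^{-3}dt$, and the inequality $\beta-g\le\beta V$. They yield

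$$V''(s)\le2\beta\int_0^\infty\frac{V(t)\,dt}{(s+t)^3}.$$

Integrating twice from $s_0$, we find

$$V(s)\le\beta(s-s_0)^2\int_0^\infty\frac{V(t)\,dt}{(t+s_0)^2(s+t)}.$$

The function $U(s)=V(s)/(s-s_0)^2$ therefore satisfies

$$0\le U(s)\le\beta\int_0^\infty\frac{U(t)}{s+t}\,dt.$$

It is continuous and nonzero. It is $O(\ln(1/s))$ at $0$ and $O(1/s)$ at $\infty$, so $U\in L^2(0,\infty)$. Hilbert's inequality [12] states that the kernel $1/(s+t)$ has norm $\pi$ on this space. Hence $\|U\|_2\le\pi\beta\|U\|_2$, which is impossible. ∎

**Lemma 8.** *If an RS solution has $g\le\beta$, then BP converges.*

*Proof.* Let $\varphi^\pm$ be the Laplace transforms of the variables $Y^\pm$ built from $X^\pm$. Then $\varphi^+\le\varphi\le\varphi^-$. Define the bounded nonnegative functions

$$A=n\ln(\varphi^-/\varphi),\qquad B=n(1-\varphi^+/\varphi).$$

The tails of $X^\pm$ have the integral representation in (10), with $g$ replaced by $g^+=ge^A$ and $g^-=g(1-B/n)^n$. Put

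$$\mathcal H[h](s)=\int_0^\infty\frac s{s+t}\,h(t)\frac{dt}t .$$

We have $1-\varphi(s)=s\int_0^\infty e^{-sy}\,\mathbb P(Y>y)\,dy$. The tail of $Y$ is an increasing, $(R-1)$-Lipschitz function of the tail of $X$. Thus $n(\varphi^--\varphi)\le\mathcal H[g-g^-]$ and $n(\varphi-\varphi^+)\le\mathcal H[g^+-g]$. By (11),

$$A\le\frac{\mathcal H\big[g\,(1-(1-B/n)^n)\big]}{1-\eta},\qquad B\le\frac{\mathcal H\big[g\,(e^A-1)\big]}{1-\eta}.\tag{13}$$

We need two integrals:

$$\mathcal H[t^\mu]=\frac{\pi s^\mu}{\sin\pi\mu}\quad(0<\mu<1),\qquad \mathcal H\big[\arctan(Q\sqrt t)\big]=\pi\ln(1+Q\sqrt s)\quad(Q\ge0).\tag{14}$$

The first is a beta integral. In the second, both sides vanish at $Q=0$ and have $Q$-derivative $\pi\sqrt s/(1+Q\sqrt s)$.

Suppose $A$ and $B$ are $O(s^\mu)$ with $0\le\mu\le1/2$. Since $g=O(s^\alpha)$, (13) and (14) show that they are $O(s^{\mu+\alpha})$. Starting from $\mu=0$ and using boundedness, we conclude that

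$$Q=\sup_{s>0}B(s)/\sqrt s<\infty.$$

Comparison of derivatives, using $e^y\ge1+y^2$, gives

$$1-(1-y/n)^n\le\frac n{n-1}(1-e^{-y})\le\frac n{n-1}\arctan y\qquad(0\le y\le n).$$

The first inequality in (13) now yields $A\le\theta\ln(1+Q\sqrt s)$, so $e^A-1\le Q\sqrt s$. The second then yields $B\le\theta Q\sqrt s$. As $\theta<1$, we have $Q=0$. Hence $A=B=0$ and $X^-=X^+$. ∎

*Proof of Theorem 3(b).* Consider the laws on $[0,\infty)$ with tail at most $(1+x)^{-\alpha}$. They form a weakly compact convex set, on which (3) acts continuously, jointly with $z$. By the Schauder–Tychonoff theorem, an RS solution exists for every $z\in(0,1)$. By (10), $\max g$ is continuous in $z$ and the solution.

Let $\mathcal Z$ be the set of $z\in(0,1)$ at which some solution has $g\le\beta$. It contains all small $z$, and it is closed by compactness.

It is also open. At $z\in\mathcal Z$ the solution is unique by Lemma 8, and has $\max g<\beta$ by Lemma 7. Solutions at $z'\to z$ converge to it, so $z'\in\mathcal Z$ for $z'$ near $z$.

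Thus $\mathcal Z=(0,1)$, and BP converges at every $\lambda>1$. Finally, $g(1)\le\beta$ and $\varphi^n\ge(1-p)^D$ imply

$$Dz(1-p)^D\le e\beta\,\Gamma(\alpha)\le1.1\,e\,\Gamma(1+\alpha)<3.$$

Insert this into (4), apply Theorem 1, and let $z\uparrow1$. ∎

## VI. TWO RULES AT FIXED DEGREES

### A. Exponential weights

For exponential weights the bounds of Theorems 1 and 2 meet. As in [4], memorylessness reduces (3) to one dimension.

**Theorem 4.** *Let $L\ge5$ and $R\ge2$, and let the $w_i$ be exponential. Then $\rho^{\rm r}=(1-q_c^R)/R$, where $q_c$ is the unique root in $(0,1)$ of*

$$(L-1)R\,q^{R-1}=(L-2)(1+q+\dots+q^{R-1}).\tag{15}$$

*Proof.* Take mean one and $\lambda>0$, so that $z=e^{-\lambda}$. Every law produced by (3) has a tail of the form $pe^{-x}$. With $q=1-p$, the recursion becomes

$$\tau(p)=z\phi(p)^n,\qquad\phi(p)=\mathbb Ee^{-Y}=\int_0^1(1-pt)^{R-1}dt=\frac1R\sum_{k<R}q^k.$$

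There is a unique fixed point, and it increases with $z$. The kernel (5) has rank one, and at the fixed point

$$\kappa=-np\,\phi'/\phi=|\tau'(p)|=n\,(1-q^{R-1}/\phi).$$

This expression increases strictly in $p$ from $0$ to $n$. It equals $1$ exactly when (15) holds.

We check that the corresponding value $z_c=p_c/\phi^n$ is below $1$. For $R=2$ it equals $\frac2L(1+1/n)^n$, which is less than $1$ when $L\ge5$. For $R\ge3$, (15) and the inequality of arithmetic and geometric means give $\phi\ge q_c^{(R-1)/2}\ge1-1/n$. Hence $z_c\le\frac14(4/3)^4<1$.

Next, BP converges when $\kappa\le1$. We use the Schwarzian derivative, as in [13]. The Taylor coefficients of $R\phi$ in the variable $q$ are
$$c_r=p^{-r-1}\,\mathbb P(\mathrm{Bin}(R,p)>r).$$
Binomial tails are log-concave, so $\phi$ has Schwarzian $6(c_1c_3-c_2^2)/c_1^2\le0$. The map $y\mapsto y^n$ has negative Schwarzian, and hence so does $h=\tau\circ\tau$. Equivalently, $(h')^{-1/2}$ is strictly convex.

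If $X^-\ne X^+$, then $h$ has fixed points on both sides of $p$. So $h'=1$ somewhere on each side, and convexity forces $\kappa^2=h'(p)>1$.

Put $\lambda_c=-\ln z_c$. Theorem 1 now gives $\rho^{\rm r}\ge\sigma(\lambda_c)$. Conversely, given $\epsilon>0$, take $\delta<\lambda_c$ from Lemma 2. Apply Theorem 2 on $[\lambda_c-\delta,\lambda_c-\delta/2]$ with $\rho_1=\sigma(\lambda_c)+\epsilon$. ∎

For $(L,R)=(9,3)$ we obtain $q_c=(7+5\sqrt{21})/34$ and $\rho^{\rm r}=0.1063\ldots$, which is below $\rho^{\rm g}$.

### B. Lexicographic rule

**Theorem 5.** *For all $L\ge3$ and $R\ge2$, the lexicographic rule has $\rho^{\rm r}>\rho^{\rm g}$.*

*Proof.* Order the sets by independent uniform labels in $[0,1]$. Scan them in this order, keeping each set that is disjoint from those already kept. This gives a packing of size $\rho^{\rm g}N+o(N)$ [1,2].

Fix $s\in(1-1/D,1)$. Let $\mathcal A$ consist of the sets kept up to label $s$. Let $\mathcal B$ consist of the sets with label above $s$ that are disjoint from all members of $\mathcal A$. Labels above $s$ percolate subcritically. Hence every component of $\mathcal B$ has size $o(N)$, and all but $o(N)$ of its sets lie in tree components.

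For some $\delta>0$, w.h.p. at least $2\delta N$ components of $\mathcal B$ are paths of three sets in which the middle set comes first. Indeed, the following local event has positive probability and produces such a component. The three sets have suitably ordered labels above $s$. All their other neighbors have labels in $(s/2,s)$. Each of these neighbors is blocked, through another element, by a set whose label is below $s/2$ and is a local minimum.

The scan takes one set from each such component, although two are available. So $\mathcal A$ extends to a packing of size at least $(\rho^{\rm g}+\delta)N$.

Let $K\le(\rho^{\rm g}+\delta)N$. If $K\le|\mathcal A|$, the rule returns the first $K$ members of $\mathcal A$. Otherwise, some point of (2) agrees with $\mathbf 1_{\mathcal A}$ on the labels up to $s$. No point of $\mathcal P$ is lexicographically larger on those coordinates, so the returned solution agrees with $\mathbf 1_{\mathcal A}$ there too.

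The rest of the solution is a vertex of a hyperplane section of the fractional packing polytope of $\mathcal B$. It therefore lies on an edge of that polytope. The polytope is a product over components, so the solution is a vertex in every component but at most one. On tree components the vertices are integral, by total unimodularity. Thus $\Delta=o(N)$, and Lemma 1(i) applies. ∎

## VII. SUMMARY AND DISCUSSION

The typical performance of LP rounding for max-COV depends strongly on the tie-breaking rule. At $(L,R)=(9,3)$, the degrees simulated in [1], the exponential rule has a lower threshold than the greedy algorithm and the lexicographic rule has a higher one. We do not claim that either rule models the solver used there.

At large $L$ with $\ln R=o(L)$, the Pareto rules fall into two classes, separated by $\alpha=1/\pi$. For $\alpha<1/\pi$, one fixed weight law makes BP converge at all sufficiently large degrees in this range and for every multiplier $\lambda>1$. For $\alpha>1/\pi$, every RS solution is already unstable when the fraction of active sets is a large constant times $1/D$. Theorem 2 converts this instability into fractionality of the LP optimum. Its proof uses neither half-integrality nor a solution of the LP in the fractional phase.

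Several questions remain open. We have not treated $\alpha=1/\pi$, nor fixed $L$ with $R\to\infty$ for $\alpha<1/\pi$. Theorem 3(b) is only a lower bound. The threshold $\rho^{\rm r}$ marks the first failure of rounding, and our results do not exclude a return to success at higher density. Finally, the exact threshold of the lexicographic rule is unknown.
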